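# LATENT RATE AND ENCODER INFORMATION MULTIPLY: OPTIMAL DECODER-INDEPENDENT GENERALIZATION BOUNDS FOR VAES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Encoder–decoder models compress data into latent variables, and this compression is widely expected to aid generalization. For vector-quantized variational autoencoders (VQ-VAEs) with squared loss, the generalization gap is known to admit a decoder-independent bound based on a permutation-symmetric prior. However, we show that this bound is of order at least $\sqrt R$ at every sample size, where $R$ is the information rate of the latent variables. We replace $\sqrt R$ by $\sqrt{bR}$ plus an explicit remainder, where $b\in[0,1]$ is the fraction of training-membership information revealed by the encoder. The new bound is never larger than the existing one, and it holds for arbitrary latent spaces and bounded losses. Under a mild condition on the loss, we prove that it is optimal up to absolute constants, jointly in the sample size, codebook size, rate and leakage. Finally, we identify the optimal asymptotic constant in the leading term.

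## 1 INTRODUCTION

Encoder–decoder models are a basic tool of unsupervised learning. An encoder assigns a distribution over latent variables to each input, and a decoder turns a sampled latent variable into a reconstruction. Training balances the reconstruction loss against a restriction on the latent variables. In the VAE this restriction is a Kullback–Leibler (KL) penalty, and in the VQ-VAE it is a finite codebook.

Since decoders are often very expressive, it is desirable to guarantee generalization from the encoder alone. The manuscript *Information-theoretic generalization analysis for vector-quantized VAEs*, cited below as [VQ], gives such a guarantee; a revised version is Futami & Fujisawa (2025). It lists three open issues: continuous latent variables, losses other than the squared loss, and the estimation of its conditional mutual information (CMI) term. This study addresses all three and determines the best possible order of such a guarantee.

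### 1.1 RELATED WORK

In supervised learning, Shamir et al. (2010) and Vera et al. (2018) related generalization to the mutual information (MI) between inputs and representations, with alphabet-dependent constants. Hafez-Kolahi et al. (2020) showed that classifying inputs of entropy $H$ has worst-case sample complexity exponential in $H/\epsilon$, and that their guarantee fails for learned features. Their result is the precedent for the term $R/\log n$ in Section 4. Kawaguchi et al. (2023) treated learned encoders by adding the information in the encoder to the information in the representation.

Another line of work uses the supersample of Steinke & Zakynthinou (2020). It includes bounds based on predictions (Harutyunyan et al., 2021) and variance-sensitive bounds (Wang & Mao, 2024). Applied to a whole autoencoder, these bounds charge for the decoder. Sefidgaran et al. (2023; 2025) avoided this charge in classification by placing symmetric priors on the latent variables.

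In unsupervised learning, Mbacke et al. (2023) analyzed VAEs with a fixed decoder, and Chen et al. (2025) allowed a trained decoder at the cost of a decoder-dependent MI term. The closest results are those of [VQ] and Futami & Fujisawa (2025), which allow any trained decoder but require finitely many codes and the squared loss.

### 1.2 OUR CONTRIBUTIONS

We first prove a decoder-independent bound in which the latent rate and the encoder's information enter as a product (Theorem 2). The rest of the bound depends on the loss only through the complexity of a model with a single code. We then prove a matching lower bound for each loss separately, with no logarithmic gap (Theorem 3), and find the optimal leading constant (Theorem 4). We also obtain the optimal order when only the KL term of the training objective is known (Theorem 5).

Finally, we show that the permutation CMI of [VQ] equals $2nR$ up to a factor $1-O(1/\log n)$ (Proposition 1). This reduces its estimation to that of an average KL divergence. It also shows that Theorem 2 improves the main theorem of [VQ] for every distribution and every algorithm.

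## 2 PRELIMINARIES

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathrm{TV}\in[0,1]$ is the total variation distance. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $\zeta_1,\zeta_2,\dots$ for independent uniform signs.

### 2.1 SETTINGS OF THE ENCODER–DECODER MODEL

The data space $\mathcal X$ and the latent space $\mathcal Z$ are standard Borel spaces. We put $K=|\mathcal Z|$, with $K=\infty$ if $\mathcal Z$ is infinite. A randomized algorithm maps $S\sim\mathcal D^n$ to $W=(\phi,\theta)$, where $\phi$ includes the codebook if there is one. The encoder is a Markov kernel $q(dz|\phi,x)$, and the decoder is any measurable map $g_\theta:\mathcal Z\to\mathcal X$. With $X\sim\mathcal D$ independent of $(S,W)$, define

$$
l_0(W,x)=\int l(x,g_\theta(z))\,q(dz|\phi,x),\qquad
\mathrm{gen}(n,\mathcal D)=\Big|\mathbb E\Big[l_0(W,X)-\frac1n\sum_{i=1}^n l_0(W,S_i)\Big]\Big|.
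$$

**Assumption 1.** *The loss $l:\mathcal X\times\mathcal X\to[0,\Delta]$ is measurable, and $\{l(\cdot,y):y\in\mathcal X\}$ has a countable subset that is dense for pointwise convergence.*

The density condition only ensures that suprema over $y$ are measurable.

### 2.2 SUPERSAMPLES AND THE EXISTING BOUND

Let $\tilde X\in\mathcal X^{n\times2}$ have i.i.d. entries with law $\mathcal D$, and let $U$ be an independent uniform element of $\{0,1\}^n$. The algorithm is trained on $S_i=\tilde X_{i,U_i}$, and the other entries are test data. Write $Q_{i,u}=q(\cdot|\phi,\tilde X_{i,u})$.

List these posteriors as $Q_1,\dots,Q_{2n}$. With $\mathbf T$ an independent uniform permutation of $[2n]$, the permutation CMI of [VQ, Eq. (7)] is

$$
I_{\rm perm}=\mathbb E\,\mathrm{KL}\Big(\bigotimes_{j}Q_j\,\Big\|\,\mathbb E_{\mathbf T}\bigotimes_jQ_{T_j}\Big).
$$

**Theorem 1** ([VQ, Theorem 3]). *Let $K<\infty$, let $l(x,y)=\|x-y\|^2$, and let $\mathcal X\subset\mathbb R^d$ have squared diameter at most $\Delta$. Then*

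$$
\mathrm{gen}(n,\mathcal D)\le4\Delta\sqrt{I_{\rm perm}/n}+2\Delta/\sqrt n .
$$

## 3 GENERALIZATION WITH AN ARBITRARY DECODER

We measure the posteriors against a prior $\pi$. This is either the **pooled prior** $\frac1{2n}\sum_{i,u}Q_{i,u}$ or a **model prior** $\pi(\cdot|\phi)$ that dominates every $q(\cdot|\phi,x)$. Put $V=(\pi,(Q_{i,u})_{i,u})$, and define the **rate** and the **leakage** by

$$
R=\frac1{2n}\sum_{i,u}\mathbb E\,\mathrm{KL}(Q_{i,u}\|\pi),\qquad b=\frac{I(V;U|\tilde X)}{n\log2}\in[0,1].
$$

We assume $R<\infty$, which is automatic for the pooled prior. The leakage is the normalized functional CMI of Harutyunyan et al. (2021), applied to the encoder only. By data processing, $nb\log2\le I(\phi;U|\tilde X)\le I(\phi;S)$.

The loss enters through the Rademacher complexity of a single reconstruction,

$$
r(m)=\sup_{x_1,\dots,x_m}\mathbb E\sup_y\sum_{i=1}^m\zeta_i\,l(x_i,y),\qquad\rho(m)=\frac{r(m)}m,
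$$

with $r(0)=0$. From it we define

$$
\Phi_n(K,R)=\max_{m\in[n]}\ \rho(m)\min\Big\{1,\ \frac{Km}n,\ \frac R{\log(n/m)}\Big\}.\tag{1}
$$

The last entry is omitted when $m=n$, so $\Phi_n\ge\rho(n)$. We also use

$$
\gamma_n=\mathbb E\sup_y\frac1n\sum_i\big(l(\tilde X_{i,0},y)-l(\tilde X_{i,1},y)\big).
$$

Symmetrization gives $\gamma_n\le2\rho(n)$. For the squared loss, $\gamma_n\le\Delta/\sqrt n$ (Appendix G).

### 3.1 THE PRODUCT BOUND

Our first result is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, for every latent space, every algorithm and either choice of prior,*

$$
\mathrm{gen}(n,\mathcal D)\le\frac53\Delta\sqrt{b\min\{R,2\}}+\min\big\{18\,\Phi_n(K,R),\ \Delta\sqrt{2R}\big\}+\gamma_n .
$$

**Role of the encoder:** The first term is small if the latent variables carry little information about the input, or if the encoder carries little information about the training set. When both hold, the two gains multiply.

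**Role of the decoder:** The term $\Phi_n$ is the price of leaving the decoder unrestricted. A latent value shared by about $m$ samples can be overfitted by $\rho(m)$. The minimum in Eq. (1) limits the total probability of such values: each has probability about $m/n$ and costs about $\log(n/m)$ nats.

### 3.2 OPTIMALITY OF THE ORDER AND OF THE CONSTANT

For lower bounds, we need a genuine reconstruction loss on a space without isolated points.

**Assumption 2.** *We have $l(x,x)=0$ and $\sup l=\Delta>0$. For every $x$ and $\epsilon>0$, infinitely many $x'$ satisfy $\sup_y|l(x',y)-l(x,y)|\le\epsilon$.*

On a compact convex subset of $\mathbb R^d$, every nonzero continuous loss that vanishes on the diagonal satisfies both assumptions with $\Delta=\max l$.

Let $G(n,K,R,b)$ be the supremum of $\mathrm{gen}(n,\mathcal D)$ over all distributions, models and algorithms with at most $K$ codes, rate at most $R$ and leakage at most $b$, under the pooled prior. Thus $G$ is the best bound that can be stated in these four quantities.

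**Theorem 3.** *Under Assumptions 1 and 2, for all $n\ge1$, $2\le K\le\infty$, $R>0$ and $b\in[0,1]$,*

$$
\frac{\Psi}{24}\le G(n,K,R,b)\le20\,\Psi,\qquad\text{where}\quad\Psi=\Delta\sqrt{b\min\{R,1\}}+\Phi_n(K,R).
$$

See Appendix C for the proof. Splitting the maximum in Eq. (1) at $m=\sqrt n$ and using $\rho\le\Delta/2$ gives, for $n\ge2$,

$$
\Phi_n(\infty,R)\le\max\Big\{\sup_{m\ge\sqrt n}\rho(m),\ \frac{\Delta R}{\log n}\Big\}.\tag{2}
$$

Hence, at any fixed positive rate, $G(n,\infty,R,b_n)\to0$ **if and only if** $b_n\to0$ and $\rho(n)\to0$.

For losses with $\rho(n)\to0$, we can also determine the leading constant. The proof is in Appendix D.

**Theorem 4.** *Suppose that Assumption 1 holds and $\rho(n)\to0$. For every $R_0<\infty$ there is a sequence $\epsilon_n\to0$, depending only on $l$ and $R_0$, such that every model and algorithm with $R\le R_0$ satisfy*

$$
\mathrm{gen}(n,\mathcal D)\le\Delta\sqrt{2bR}+\epsilon_n .
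$$

*If Assumption 2 also holds, then for all $n\ge1$, $K\ge2$, $R>0$ and $b\in(0,1]$,*

$$
G(n,K,R,b)\ge\Delta\sqrt{\frac{2bR}{1+2R/b}} .
$$

Letting $R/b\to0$ shows that the constant $\sqrt2$ cannot be reduced at any positive value of $b$.

### 3.3 DISCUSSION ABOUT THE EMPIRICAL KL TERM

The rate $R$ involves test points, whereas VAE training controls only

$$
\hat R=\frac1n\sum_i\mathbb E\,\mathrm{KL}\big(q(\cdot|\phi,S_i)\,\|\,\pi(\cdot|\phi)\big).
$$

Using $\hat R$ costs exactly one more term, as we prove in Appendix E.

**Theorem 5.** *Under Assumption 1, for any model prior with $\hat R<\infty$ (here $R$ may be infinite),*

$$
\mathrm{gen}(n,\mathcal D)\le3\Delta\sqrt{b\min\{\hat R,1\}}+4\Delta b+24\,\Phi_n(K,\hat R).
$$

*If Assumption 2 also holds, the worst-case gap under budgets $K\ge2$, $\hat R>0$ and $b$ is at least*

$$
\tfrac1{25}\Big(\Delta\sqrt{b\min\{\hat R,1\}}+\Delta b+\Phi_n(K,\hat R)\Big).
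$$

By comparison, the bound in [VQ, Theorem 2] is always at least $2\Delta\sqrt{\hat R}$.

### 3.4 COMPARISON WITH THE PERMUTATION-SYMMETRIC BOUND

The following consequence of an entropy inequality of Bristiel & Caputo (2024) is proved in Appendix F.

**Proposition 1.** *Under the pooled prior,*

$$
c_nR\le\frac{I_{\rm perm}}{2n}\le R,\qquad c_n=\frac{\log((2n)!)}{2n\log(2n)}\ge\max\Big\{\frac12,\ 1-\frac1{\log(2n)}\Big\}.
$$

**Improvement for every algorithm:** We have $b\le1$, $R\le I_{\rm perm}/n$ and $\frac53+\sqrt2<3.1$. In the setting of Theorem 1, the bound of Theorem 2 is therefore at most $3.1\Delta\sqrt{I_{\rm perm}/n}+\Delta/\sqrt n$. At bounded rate, Theorem 4 gives

$$
\mathrm{gen}(n,\mathcal D)\le\sqrt b\cdot\Delta\sqrt{I_{\rm perm}/n}+o(1).
$$

Thus the coefficient $4$ in Theorem 1 can asymptotically be replaced by $\sqrt b$, and by nothing smaller.

**Dependence on the sample size:** The bound of Theorem 1 is always at least $4\Delta\sqrt R$. For a fixed deterministic encoder, $R$ converges to the entropy of the code. So $I_{\rm perm}$ grows linearly in $n$ whenever that entropy is positive, and the $O(\log n)$ estimate stated in [VQ] does not hold for this quantity.

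The metric-entropy bound in [VQ, Theorem 4] also needs a further term. For a singleton encoder class it would give $2\Delta/\sqrt n$. However, construction (b) in Appendix C, with $\eta=1$ and $m=\lceil n/K\rceil$, gives a fixed deterministic encoder whose gap is $\gtrsim\Delta\sqrt{K/n}$ for $4\le K\le n$. Softmax encoders approximate this encoder arbitrarily well.

## 4 GUARANTEES FOR SPECIFIC LOSSES AND ENCODERS

We now evaluate Eq. (1). The proofs for this section are in Appendix G.

**Corollary 1.** *Let $l$ be the squared loss, a perceptual loss $\|\psi(x)-\psi(y)\|^2$ with a fixed Hilbert-valued map $\psi$, or the mean absolute error on $[0,1]^d$. Under Assumptions 1 and 2, for $n,K\ge2$,*

$$
\frac{G(n,K,R,b)}\Delta\asymp\sqrt{b\min\{R,1\}}+\frac1{\sqrt n}+\min\Big\{1,\ \sqrt{\frac Kn},\ \sqrt{\frac{KR}{n\log K}},\ \frac R{\log n}\Big\}.
$$

*Entries containing $K$ are omitted if $K=\infty$, and the upper bound does not need Assumption 2. For $l(x,y)=\|x-y\|_\infty$ on $[0,1]^d$ and $n\ge2d$, the same formula holds with $n/d$ in place of $n$ on the right.*

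In particular, when $K\ge n$ and $R\ge\log n$, the worst-case gap is of order $\Delta$ even for an encoder that is not trained.

The next result concerns continuous latent variables. It applies to deterministic training as well.

**Corollary 2.** *Let $l$ be one of the first three losses above and satisfy Assumption 1. Let $q(\cdot|\phi,x)=\mathcal N(f_\phi(x),s^2I)$ with fixed $s\in(0,1]$, and let $\pi=\mathcal N(0,I)$. Suppose that the class of means has an $s\delta$-cover of size $N_\delta$ in the metric $\sup_x\|f(x)-f'(x)\|$, where $\delta\in(0,1]$. Then, for $n\ge2$ and any trained decoder,*

$$
\frac{\mathrm{gen}(n,\mathcal D)}\Delta\lesssim\sqrt{\frac{\hat R\log N_\delta}n}+\frac{\log N_\delta}n+\frac{\hat R}{\log n}+\delta+\frac1{\sqrt n}.
$$

## 5 CONCLUSION AND LIMITATIONS

We determined the optimal decoder-independent bound in terms of sample size, codebook size, rate and leakage, for general latent spaces and bounded reconstruction losses. The analysis has three limitations. First, it concerns expected gaps and bounded losses. Second, the lower bounds are worst-case statements, so smoother decoders or benign distributions may do better. Third, the leakage usually has to be bounded by capacity or stability arguments, because it is hard to estimate directly.

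## REFERENCES

- [VQ] *Information-theoretic generalization analysis for vector-quantized VAEs.* Manuscript. Cited theorem and equation numbers refer to this version.
- F. Augeri. A transportation approach to the mean-field approximation. *Probab. Theory Relat. Fields*, 2021.
- P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.
- A. Bristiel, P. Caputo. Entropy inequalities for random walks and permutations. *Ann. Inst. H. Poincaré Probab. Stat.*, 2024. arXiv:2109.06009.
- Q. Chen, J. Zhu, F. Shkurti. Generalization in VAE and diffusion models: A unified information-theoretic analysis. *ICLR*, 2025.
- F. Futami, M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: A role of latent variables. *NeurIPS*, 2025.
- H. Hafez-Kolahi, S. Kasaei, M. Soleymani-Baghshah. Sample complexity of classification with compressed input. *Neurocomputing*, 2020.
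- Q. Han, J. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.*, 2019.
- H. Harutyunyan, M. Raginsky, G. Ver Steeg, A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.
- K. Kawaguchi, Z. Deng, X. Ji, J. Huang. How does information bottleneck help deep learning? *ICML*, 2023.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory*, 1991.
- S. D. Mbacke, F. Clerc, P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. *NeurIPS*, 2023.
- M. Sefidgaran, A. Zaidi, P. Krasnowski. Minimum description length and generalization guarantees for representation learning. *NeurIPS*, 2023.
- M. Sefidgaran, A. Zaidi, P. Krasnowski. Generalization guarantees for representation learning via data-dependent Gaussian mixture priors. *ICLR*, 2025.
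- O. Shamir, S. Sabato, N. Tishby. Learning and generalization with the information bottleneck. *Theor. Comput. Sci.*, 2010.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- M. Vera, P. Piantanida, L. Rey Vega. The role of information complexity and randomization in representation learning. arXiv:1802.05355, 2018.
- Z. Wang, Y. Mao. Generalization bounds via conditional $f$-information. *NeurIPS*, 2024.

## A AUXILIARY LEMMAS

We use the Donsker–Varadhan inequality in the following form. Let $U'$ be an independent copy of $U$. Then

$$
\mathbb E_{U'}e^{h(\tilde X,V,U')}\le1\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb E\,h(\tilde X,V,U)\le nb\log2.\tag{3}
$$

We also use McDiarmid's moment bound. If a function $F$ of independent variables has bounded differences $c_i$, then $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda^2\sum_ic_i^2/8$.

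**Lemma 1.** *Let $s$ be a sum of i.i.d. symmetric variables with values in $\{-1,0,1\}$. If $\nu=\mathbb Es^2\ge1$, then $\mathbb E|s|\ge\sqrt\nu/2$.*

*Proof.* We have $\mathbb Es^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|s|\ge\nu^{3/2}/(\mathbb Es^4)^{1/2}$. ∎

**Lemma 2.** *The function $r$ is nondecreasing, $r(m)\le m\Delta/2$, and $r(m)\le2\sqrt{m/n}\,r(n)$ for $m\le n$.*

*Proof.* Monotonicity follows from Jensen's inequality. Subtracting $\Delta/2$ from $l$ leaves $r$ unchanged, which gives the second claim.

For the third, fix $x_1,\dots,x_m$ and draw $n$ independent uniform indices from $[m]$, each with an independent sign. Let $s_j$ be the signed count of index $j$. The vector $(s_j)$ has the law of $(\zeta_j|s_j|)$ with $\zeta$ independent of $s$. Jensen's inequality gives

$$
r(n)\ge\mathbb E\sup_y\sum_js_jl(x_j,y)\ge\mathbb E|s_1|\cdot\mathbb E\sup_y\sum_j\zeta_jl(x_j,y).
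$$

Apply Lemma 1 with $\nu=n/m$. ∎

## B PROOF OF THEOREM 2

### B.1 CENTERING AT THE PRIOR

Choose jointly measurable densities $a_{i,u}=dQ_{i,u}/d\pi$. Put $d_{i,u}=\mathrm{TV}(Q_{i,u},\pi)$ and $\tau=\frac1{2n}\sum_{i,u}\mathbb Ed_{i,u}^2$. Pinsker's inequality gives $\tau\le\min\{R/2,1\}$. With $\bar l=l-\Delta/2$, define

$$
\xi_{i,u}=\int\bar l(\tilde X_{i,u},g_\theta(z))\,(a_{i,u}(z)-1)\,\pi(dz).
$$

Then $|\xi_{i,u}|\le\Delta d_{i,u}$, and

$$
l_0(W,\tilde X_{i,u})=\int l(\tilde X_{i,u},g_\theta(z))\,\pi(dz)+\xi_{i,u}.
$$

In the integral, all sample points use the same distribution of reconstructions. Its contribution to the expected gap is therefore at most $\gamma_n$ in either direction. With $\sigma_i=2U_i-1$, we obtain

$$
\mathrm{gen}(n,\mathcal D)\le\gamma_n+\Big|\frac1n\sum_i\mathbb E\,\sigma_i(\xi_{i,0}-\xi_{i,1})\Big|.\tag{4}
$$

For $v\in\mathbb R^{n\times2}$, let

$$
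f(v)=\int\sup_y\sum_{i,u}v_{i,u}\,(a_{i,u}(z)-1)\,\bar l(\tilde X_{i,u},y)\ \pi(dz).
$$

The function $f$ is convex and positively homogeneous, and it is determined by $(\tilde X,V)$. Whatever the decoder is, $\langle v,\xi\rangle\le f(v)$ for all $v$.

### B.2 DECOMPOSITION INTO LEVEL SETS

This step adapts the proof of the multiplier inequalities (Ledoux & Talagrand, 1991; Han & Wellner, 2019). Let

$$
A_u(z,t)=\begin{cases}\{i:a_{i,u}(z)>t\},&t\ge1,\\ \{i:a_{i,u}(z)\le t\},&0\le t<1,\end{cases}
$$

and define

$$
\Lambda=\frac1n\sum_{u=0}^1\mathbb E\int\!\!\int_0^\infty r(|A_u(z,t)|)\,dt\,\pi(dz).
$$

We have $a_{i,u}(z)-1=\int_0^\infty\mathrm{sgn}(t-1)\mathbb 1\{i\in A_u(z,t)\}\,dt$. Substitute this into $f$, and move the supremum inside the sum over $u$ and the integral over $t$. This gives

$$
\mathbb Ef(\zeta)\le n\Lambda\tag{5}
$$

for every sign matrix $\zeta$ that is independent of $(\tilde X,V)$ and has each column uniform on $\{\pm1\}^n$. The two columns may be dependent.

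Moreover, $r(m)\le m\Delta/2$ and $\iint|A_u|\,dt\,d\pi=2\sum_id_{i,u}$. Hence $\Lambda\le2\Delta\sqrt\tau\le\Delta\sqrt{2R}$.

### B.3 CHANGE OF MEASURE

Let $F(\sigma)=f((\sigma,-\sigma))/n$, and let $\bar F$ be its average over fresh uniform signs with $(\tilde X,V)$ fixed. By Eq. (5), $\mathbb E\bar F\le\Lambda$.

Flipping $\sigma_i$ changes $F$ by at most $2\Delta(d_{i,0}+d_{i,1})/n$. By McDiarmid's bound, Eq. (3) applies for every $\lambda>0$ to

$$
h=\lambda(F(\sigma)-\bar F)-\frac{\lambda^2\Delta^2}{n^2}\sum_{i,u}d_{i,u}^2 .
$$

Thus $\mathbb EF(\sigma)\le\Lambda+nb\log2/\lambda+2\lambda\Delta^2\tau/n$, and the same holds for $F(-\sigma)$. Optimizing over $\lambda$ and using Eq. (4) gives

$$
\mathrm{gen}(n,\mathcal D)\le\gamma_n+\Delta\sqrt{(8\log2)\,\tau b}+\Lambda.\tag{6}
$$

Since $\sqrt{4\log2}<5/3$, it remains to prove $\Lambda\le18\Phi_n(K,R)$.

### B.4 BOUNDING THE LEVEL-SET TERM

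Fix any $R'>0$ and write $\Phi=\Phi_n(K,R')$. Fix $u$, and let $M=|A_u(z,t)|$ and $p=M/n$. For $t<1$, we use $r(M)/n\le\rho(n)\le\Phi$. For $t\ge1$, we claim that

$$
\frac{r(M)}n\le\frac{2\Phi}{t^2}+\Phi p+\frac\Phi K\mathbb 1\{p>0\}+p\min\Big\{\frac\Delta2,\frac{4\Phi\log t}{R'}\Big\}.\tag{7}
$$

If $p\le t^{-4}$, Lemma 2 gives $r(M)/n\le2\sqrt p\,\rho(n)\le2\Phi/t^2$. Otherwise $\log(n/M)<4\log t$, and Eq. (1) gives

$$
\rho(M)\le\Phi\Big(1+\frac1{Kp}+\frac{4\log t}{R'}\Big).
$$

Together with $\rho(M)\le\Delta/2$ and $r(M)/n=p\rho(M)$, this proves Eq. (7).

Next we integrate. We have $\int\!\int_1^\infty p\,dt\,d\pi\le1$. If $K<\infty$, then

$$
\int\!\!\int_1^\infty\mathbb 1\{p>0\}\,dt\,d\pi\le\sum_z\max_iQ_{i,u}(\{z\})\le K,
$$

and if $K=\infty$ the corresponding term is absent. So the range $t<1$ and the first three terms of Eq. (7) contribute at most $5\Phi$ for each $u$. Therefore

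$$
\Lambda\le10\Phi+\frac1n\sum_{i,u}\mathbb EC_{i,u},\qquad C_{i,u}=\int\!\!\int_1^\infty\mathbb 1\{a_{i,u}>t\}\min\Big\{\frac\Delta2,\frac{4\Phi\log t}{R'}\Big\}dt\,d\pi.\tag{8}
$$

The function $a\log a-a+1$ is nonnegative, equals $\int_1^a\log t\,dt$, and integrates to the KL divergence. Hence

$$
0\le C_{i,u}\le\min\Big\{\frac\Delta2,\ \frac{4\Phi}{R'}\mathrm{KL}(Q_{i,u}\|\pi)\Big\}.\tag{9}
$$

If $R>0$, taking $R'=R$ gives $\Lambda\le18\Phi$. If $R=0$, then $\Lambda=0$. ∎

## C PROOF OF THEOREM 3

The upper bound follows from Theorem 2, the inequality $\gamma_n\le2\Phi_n$, and the monotonicity of $\Phi_n$ in $K$ and $R$.

For the lower bound we use paired atoms, a device familiar from Bartlett et al. (1998). Let $\mathcal D_n$ be the empirical distribution of $S$.

**Lemma 3.** *Suppose that $\mathcal D$ has distinct atoms $x_j^\pm$, $j\in[k]$, each of mass $\nu/(2n)$, where $\nu\ge1$. Let $\mathcal H$ be a uniformly bounded class of functions that vanish $\mathcal D$-a.e. outside these atoms. Then*

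$$
\mathbb E\sup_{h\in\mathcal H}(\mathcal D-\mathcal D_n)h\ge\frac{\sqrt\nu}{4n}\,\mathbb E\sup_{h\in\mathcal H}\sum_j\zeta_j\big(h(x_j^+)-h(x_j^-)\big).
$$

*Proof.* Let $N_j^\pm$ be the sample counts, and put $t_j=N_j^++N_j^-$ and $s_j=N_j^--N_j^+$. Then

$$
2n(\mathcal D-\mathcal D_n)h=\sum_j(\nu-t_j)\big(h(x_j^+)+h(x_j^-)\big)+\sum_js_j\big(h(x_j^+)-h(x_j^-)\big).
$$

Given $t$, the $s_j$ are independent and symmetric. Breaking ties by fair coins, write $s_j=\zeta_j|s_j|$ with $\zeta$ independent of $(t,|s|)$. Choose $h$ as a function of $\zeta$ that nearly attains the supremum on the right side of the lemma. The first sum then has mean zero, and Lemma 1 applies to the second. ∎

All constructions below are finitely supported, and they use labelled *copies* of points of $\mathcal X$. By Assumption 2, the copies can be replaced by distinct points whose losses differ from the originals by at most $\epsilon$. This preserves the rate and the leakage, and it changes the gap by at most $2\epsilon$. Since $G$ is a supremum, we may work with exact copies and treat suprema as attained. In particular, we fix $x,x'$ with $l(x,x')=\Delta$.

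The pooled prior minimizes the average KL divergence, so its rate can be bounded using any convenient prior.

**(a) One code.** Here the rate and the leakage are zero, and the decoder outputs a $y$ that maximizes $(\mathcal D-\mathcal D_n)l(\cdot,y)$. Lemma 3 with the single pair $(x,x')$ and $\nu=n$ gives

$$
G\ge\frac\Delta{8\sqrt n}.\tag{10}
$$

Next take $k=n$ and $\nu=1$. Let the $x_j^+$ be copies of points attaining $r(n)$, and let all $x_j^-$ be copies of $x$. Since $\mathbb E\sup_y\sum_j\zeta_jl(x,y)\le\Delta\sqrt n/2$, Lemma 3 gives $G\ge\rho(n)/4-\Delta/(8\sqrt n)$. By Eq. (10), $\rho(n)\le8G$.

**(b) A fixed encoder with many codes.** Let $m\le n/2$, $p=m/(2n)$ and $L=\min\{K-1,\lfloor1/p\rfloor\}$. Let $\mathcal D$ be uniform on $2n$ atoms. These include $L$ disjoint cells, each consisting of copies of $m$ points that attain $r(m)$.

A point in cell $j$ receives code $j$ with probability $\eta$ and code $0$ otherwise. All other atoms receive code $0$. The encoder is fixed, so its leakage is zero.

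Use the prior with $\pi(j)=\eta p$ for $j\in[L]$ and $\pi(0)=1-\eta Lp$. The rate is at most

$$
\eta Lp\log\frac1p+(1-Lp)\log\frac1{1-\eta Lp}\le\eta Lp\log\frac ep,
$$

where the second summand is absent if $Lp=1$. So the choice $\eta=\min\{1,R/(Lp\log(e/p))\}$ is admissible. Since $Lp\ge\frac14\min\{1,Km/n\}$ and $\log(e/p)\le4\log(n/m)$, it satisfies

$$
\eta Lp\ge\frac14\min\Big\{1,\frac{Km}n,\frac R{\log(n/m)}\Big\}.
$$

Decode $0$ to a fixed point, which contributes zero to the expected gap. Decode $j$ to a maximizer of $(\mathcal D-\mathcal D_n)[\mathbb 1_{\text{cell }j}\,l(\cdot,y)]$. Apply Lemma 3 with $\nu=1$, pairing cell $j$ with any $m$ atoms outside it. Summing over $j$ gives

$$
G\ge\frac{\eta L\,r(m)}{4n}=\frac{\eta Lp\,\rho(m)}2\ge\frac{\rho(m)}8\min\Big\{1,\frac{Km}n,\frac R{\log(n/m)}\Big\}.
$$

For $m>n/2$, Lemma 2 and (a) give $\rho(m)\le2\rho(n)\le16G$. Hence $\Phi_n(K,R)\le16G$.

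**(c) A trained encoder with two codes.** Put $\eta=\sqrt{\min\{R,1\}}$. If $nb<1$, Eq. (10) already gives $\Delta\eta\sqrt b\le8G$.

Otherwise let $k=\lfloor nb\rfloor\ge nb/2$, and let $\mathcal D$ be uniform on $2k$ copies $x_j^\pm$ of $x$. Fix the decoder $g(1)=x'$, $g(0)=x$. For $w\in\{\pm1\}^k$, define

$$
q(1|w,x_j^\pm)=(1\pm\eta w_j)/2 .
$$

Each posterior has KL divergence at most $\eta^2\le R$ from the uniform prior. There are $2^k$ encoders, so the leakage is at most $k/n\le b$. Let the algorithm choose $w$ to maximize the gap. Lemma 3 with $\nu=n/k$ gives

$$
G\ge\frac{\Delta\eta}4\sqrt{k/n}\ge\frac{\Delta\eta\sqrt b}8 .
$$

Combining (b) and (c) gives $\Psi\le24G$. ∎

## D PROOF OF THEOREM 4

### D.1 AN INEQUALITY FOR ONE PAIR

**Lemma 4.** *Let $A,A'$ be independent real variables with finite ranges. Let $Y$ be $(A,A')$ or $(A',A)$ according to an independent fair bit $U$. Then*

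$$
(\mathbb EA-\mathbb EA')^2\le2\,(\mathbb EA^2+\mathbb EA'^2)\,\frac{I(U;Y)}{\log2}.
$$

*Proof.* Let $p,p'$ be the two probability mass functions. The binary entropy in bits satisfies $h_2(t)\le2\sqrt{t(1-t)}$ (Lin, 1991). This and the Cauchy–Schwarz inequality give

$$
\frac{H(U|Y)}{\log2}\le\sum_{a,a'}\sqrt{p(a)p'(a')p'(a)p(a')}=\Big(\sum\sqrt{pp'}\Big)^2\le\sum\frac{2pp'}{p+p'}=1-\frac12\sum\frac{(p-p')^2}{p+p'} .
$$

Hence $\sum(p-p')^2/(p+p')\le2I(U;Y)/\log2$. Applying the Cauchy–Schwarz inequality to $\sum_aa\,(p(a)-p'(a))$ finishes the proof. ∎

### D.2 THE UPPER BOUND

We keep the notation of Appendix B. Fix an integer $k\ge1$. Below, $o(1)$ terms depend only on $l$, $R_0$, $k$ and $n$. By Appendix B.4 and Eq. (2), $\Lambda=o(1)$ and $\gamma_n=o(1)$.

**Step 1: rounding.** Enumerate the entries of $\xi$ by $j\in[2n]$. Let the $N_j$ be independent and uniform on $[0,1)$, and put

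$$
Y_j=\frac\Delta k\Big\lfloor\frac{k\xi_j}\Delta+N_j\Big\rfloor .
$$

Then $Y_j$ lies in a grid of $2k+1$ points in $[-\Delta,\Delta]$. Over the draw of $N_j$, it has mean $\xi_j$ and variance at most $\Delta^2/(4k^2)$. Therefore

$$
\frac1{2n}\sum_j\mathbb EY_j^2\le\frac{\Delta^2}4\,(2R+k^{-2}).\tag{11}
$$

**Step 2: the decoder adds only $o(n)$ information.** We bound an information quantity by a Rademacher average, in the spirit of Augeri (2021). Let $\hat\xi_j=\mathbb E[\xi_j|\tilde X,V,Y_{<j}]$. Given $(\tilde X,V)$, the variables $Y_j-\hat\xi_j$ are martingale differences bounded by $2\Delta$.

A centered variable in $[-2\Delta,2\Delta]$ is dominated in convex order by $2\Delta\zeta_j$. We replace the coordinates of $Y-\hat\xi$ by these variables one at a time, starting from the last. Together with Eq. (5), this gives

$$
\sum_j\mathbb E(\xi_j-\hat\xi_j)^2=\mathbb E\langle Y-\hat\xi,\xi\rangle\le\mathbb Ef(Y-\hat\xi)\le2\Delta\,\mathbb Ef(\zeta)\le2n\Delta\Lambda .
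$$

Let $\hat Y_j$ be the rounding of $\hat\xi_j$ with the same $N_j$. Then $\Pr(Y_j\ne\hat Y_j)\le k\,\mathbb E|\xi_j-\hat\xi_j|/\Delta$. The average of these probabilities is at most $k\sqrt{\Lambda/\Delta}=o(1)$. By the chain rule, Fano's inequality and concavity,

$$
H(Y|\tilde X,V,N)\le\sum_jH(Y_j|\hat Y_j)=o(n).
$$

Since $N$ is independent of $(\tilde X,V,U)$, it follows that

$$
I(U;Y)\le I(U;V|\tilde X)+H(Y|\tilde X,V,N)\le nb\log2+o(n).
$$

**Step 3: reduction to independent pairs.** Let $Y^{\rm tr}$ and $Y^{\rm te}$ be the vectors of training and test entries of $Y$. Jointly, they are independent of $U$. Under either choice of prior, their joint law is invariant under permutations of $Y^{\rm te}$ alone.

Let $B$ be the histogram of $Y^{\rm te}$. Given $(B,Y^{\rm tr})$, the vector $Y^{\rm te}$ is uniform over the sequences with histogram $B$. Thus $Y_i^{\rm te}$ and $Y_i^{\rm tr}$ are independent given $B$.

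The $U_i$ are independent given $B$, and $H(B)\le(2k+1)\log(n+1)$. Hence

$$
\sum_iI(U_i;Y_{i,0},Y_{i,1}|B)\le I(U;Y|B)\le I(U;Y)+H(B)\le nb\log2+o(n).
$$

Apply Lemma 4 conditionally on $B$, and average over $B$ and $i$ with the Cauchy–Schwarz inequality. Eqs. (4) and (11) give

$$
\mathrm{gen}(n,\mathcal D)\le\gamma_n+\Delta\sqrt{(2R+k^{-2})(b+o(1))}\le\Delta\sqrt{2bR}+\frac\Delta k+o(1).
$$

Since $k$ is arbitrary, the upper bound follows.

### D.3 THE LOWER BOUND

Let $\mathcal D$ be uniform on $L$ copies of $x$. Use the decoder of Appendix C(c) and a fixed prior $\pi$ on $\{0,1\}$.

The algorithm tosses an independent coin. With probability $1-b$, it returns the constant encoder $\pi$. With probability $b$, it sets $q(1|\cdot)=\alpha$ on the atoms seen in training and $q(1|\cdot)=\alpha'$ elsewhere. Conditioning on the coin shows that the leakage is at most $b$. The expected gap is

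$$
b\Delta(\alpha'-\alpha)(1-1/L)^n\longrightarrow b\Delta(\alpha'-\alpha)\qquad(L\to\infty).\tag{12}
$$

Take $\pi$ uniform, $\alpha=(1-\eta)/2$ and $\alpha'=(1+\eta)/2$, where $\eta^2=2R/(b+2R)$. The rate is at most

$$
b\sum_{j\ge1}\frac{\eta^{2j}}{2j(2j-1)}\le\frac{b\eta^2}{2(1-\eta^2)}=R .
$$

Hence $G\ge b\Delta\eta$, which is the stated bound. ∎

## E PROOF OF THEOREM 5

We use the fast-rate argument of Steinke & Zakynthinou (2020). For $c,c'\in[0,1]$,

$$
\tfrac12\big(e^{(c-2c')/3}+e^{(c'-2c)/3}\big)\le1,
$$

because the left side is convex and the inequality holds at the four corners. Let $c_{i,u}\in[0,1]$ be determined by $(\tilde X,V)$. Eq. (3) with $h=\frac13\sum_i(c_{i,1-U_i}-2c_{i,U_i})$ gives

$$
\frac1n\sum_{i,u}\mathbb Ec_{i,u}\le\frac3n\sum_i\mathbb Ec_{i,U_i}+2.1\,b.\tag{13}
$$

Taking $c_{i,u}=d_{i,u}^2$ gives $\tau\le\min\{1,\frac34\hat R+1.05b\}$.

Next take $c_{i,u}=2C_{i,u}/\Delta$ with $R'>\hat R$. Eqs. (8), (9) and (13) give $\Lambda\le22\Phi_n(K,R')+1.05\Delta b$. Let $R'\downarrow\hat R$ and substitute both estimates into Eq. (6). Since $\sqrt{8\log2}<2.4$ and $\gamma_n\le2\Phi_n$, the upper bound follows.

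For the lower bound, let $\hat G$ denote the worst-case gap. The constructions in Appendix C meet the same budgets for the training rate and the leakage under their explicit fixed priors. Hence $\Psi\le24\hat G$, with $\hat R$ in place of $R$. In Eq. (12), take $\pi(1)=\alpha$ and $\alpha'=1$, and let $\alpha\downarrow0$. The training rate is then zero, so $\Delta b\le\hat G$. Adding the two inequalities completes the proof. ∎

## F PROOF OF PROPOSITION 1

Put $N=2n$. For $h:[N]\to[0,\infty)$ and $A\subset[N]$, let $\bar h_A$ be the mean of $h$ on $A$, and let $\mathrm{ent}_Ah=|A|^{-1}\sum_{j\in A}h_j\log(h_j/\bar h_A)$. Theorem 1.1 of Bristiel & Caputo (2024), with a single block size $\ell\ge2$, states that a uniformly random $\ell$-subset $A$ satisfies

$$
\mathbb E_A\,\mathrm{ent}_Ah\ge\frac{\log\ell}{\log N}\,\mathrm{ent}_{[N]}h.\tag{14}
$$

Fix the posteriors. Let $a_j=dQ_j/d\pi$ and $\bar R=N^{-1}\sum_j\mathrm{KL}(Q_j\|\pi)$. Given a uniform permutation $\mathbf T$, draw $Z_j\sim Q_{T_j}$ independently. The law of $Z$ is exchangeable, so the divergence in the definition of $I_{\rm perm}$ equals $I(\mathbf T;Z)$.

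Replacing the law of $Z$ by $\pi^{\otimes N}$ as the reference measure gives $I(\mathbf T;Z)\le N\bar R$. In the other direction, the chain rule gives

$$
I(\mathbf T;Z)\ge\sum_jI(T_j;Z_j|T_{<j}).
$$

Given $T_{<j}$, the index $T_j$ is uniform on the set $A$ of unused indices, which is a uniformly random subset of size $N-j+1$. The $j$-th term is therefore $\mathbb E_A\int\mathrm{ent}_A\big(a_\cdot(z)\big)\,\pi(dz)$. By Eq. (14), the sum is at least $\bar R\log(N!)/\log N$.

Taking expectations proves the two inequalities. The bounds on $c_n$ follow from $N!\ge N^{N/2}$ and $N!\ge(N/e)^N$. ∎

## G PROOFS FOR THE STATEMENTS IN SECTION 4

### G.1 COMPLEXITY OF THE LOSSES

Under Assumption 2, take all $x_i=x$ and $y\in\{x,x'\}$. Lemma 1 then gives $r(m)\ge\Delta\sqrt m/4$.

For the squared loss, translate so that $0\in\mathcal X$. Every symmetric random vector $v$ satisfies

$$
\mathbb E\sup_y2\langle v,y\rangle=\mathbb E\sup_{y,y'}\langle v,y-y'\rangle\le\sqrt\Delta\,\mathbb E\|v\|.
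$$

Expand the square and take $v=-\sum_i\zeta_ix_i$. The term $\|y\|^2$ contributes at most $\Delta\sqrt m/2$, so $r(m)\le\frac32\Delta\sqrt m$. Taking instead $v=\frac1n\sum_i(\tilde X_{i,1}-\tilde X_{i,0})$ gives $\gamma_n\le\Delta/\sqrt n$. The same argument applies to the features $\psi(x)$.

For the mean absolute error, the contraction inequality (Ledoux & Talagrand, 1991), applied in each coordinate, gives $r(m)\le\sqrt m$. Thus $\rho(m)\asymp\Delta/\sqrt m$ for the first three losses.

For the maximum norm, the class $\{l(\cdot,y)\}$ has uniform $\epsilon$-covers of size $\lceil1/\epsilon\rceil^d$. Dudley's entropy integral gives $\rho(m)\lesssim\min\{1,\sqrt{d/m}\}$. Conversely, let $x_i=(\mathbf 1+e_i)/2$ with $e_i$ the $i$-th basis vector, and let $y\in\{0,\frac12\}^d$. Then $\|x_i-y\|_\infty=1-y_i$, so $r(m)\ge m/4$ for $m\le d$. Lemma 2 gives $r(m)\ge\sqrt{md}/8$ for $m\ge d$.

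### G.2 PROOF OF COROLLARY 1

Substitute $s=n/m$ in Eq. (1). Rounding $m$ up to an integer costs only a constant factor, so

$$
\frac{\sqrt n\,\Phi_n}\Delta\asymp\max_{1\le s\le n}h(s),\qquad h(s)=\min\Big\{\sqrt s,\frac K{\sqrt s},\frac{R\sqrt s}{\log s}\Big\}.
$$

Let $D=\min\{\sqrt n,\sqrt K,\sqrt{KR/\log K},R\sqrt n/\log n\}$. By Theorem 3, it suffices to show that $\max h\asymp1+D$.

**Upper estimate.** If $s\le e^2$, then $h(s)\le e$. Beyond $e^2$, both $\sqrt s/\log s$ and $s/\log s$ increase. So for $s>e^2$ we have $h(s)\le\min\{\sqrt n,\sqrt K,R\sqrt n/\log n\}$ and

$$
h(s)^2\le\frac{R\min\{s,K\}}{\log s}\le\frac{KR}{\log K}.
$$

Hence $h(s)\le D$ in this range.

**Lower estimate.** Since $h(1)=1$, we may assume $D\ge1$. If $K=\infty$, then $h(n)=D$. If $R\ge\log K$, then $h(\min\{K,n\})\ge D$.

In the remaining case, let $s_0=K\log K/R>K$, so that $K/\sqrt{s_0}=\sqrt{KR/\log K}\ge D$. If $s_0\ge n$, then $h(n)\ge D$. Otherwise $D\ge1$ gives $s_0\le K^2$, and

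$$
\frac{R\sqrt{s_0}}{\log s_0}=\frac K{\sqrt{s_0}}\cdot\frac{\log K}{\log s_0}\ge\frac D2 .
$$

Thus $h(s_0)\ge D/2$.

For the maximum norm, $\rho(m)\asymp1$ when $m\le d$, and the minimum in Eq. (1) is nondecreasing in $m$. We may therefore restrict to $m\ge d$. The same calculation then applies with $n/d$ in place of $n$. ∎

### G.3 PROOF OF COROLLARY 2

Replace $f_\phi$ by a nearest element $\hat f$ of the cover, and keep the decoder. By Pinsker's inequality, every posterior moves by at most $\delta/2$ in total variation. The gap therefore changes by at most $\Delta\delta$.

The new model has leakage at most $\min\{1,\log_2N_\delta/n\}$. The KL divergence from the prior equals $\|f(x)\|^2/2$ plus a nonnegative constant, and $\|\hat f(x)\|^2/2\le\|f_\phi(x)\|^2+\delta^2$. So the new training rate is at most $2\hat R+\delta^2$.

Appendix G.2 gives $\Phi_n(\infty,R')\lesssim\Delta(n^{-1/2}+R'/\log n)$ for every $R'>0$. Applying Theorem 5 to the new model proves the claim. ∎
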